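\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Hessian--gradient trade-off in strongly self-concordant minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a strongly self-concordant function with constant $M$, Newton's method has an explicit region of quadratic convergence. We ask how many gradients are needed to reach this region when only $K$ Hessians may be evaluated. We consider deterministic methods that know $M$ and a bound $\Delta\ge M^2(f(x_0)-f^*)$, in the worst case over all dimensions. For large $\Delta$ we prove a lower bound of order
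\[
\Delta^{7/24}K^{-1/6}+\Delta^{1/4}
\]
for every $K\ge1$. We also give a method that attains it within a factor $O(\ln^3\Delta)$ once $K$ exceeds a constant multiple of $\ln^3\Delta$. For fixed $\varepsilon>0$, a number of Hessians independent of $\Delta$ and $O(\Delta^{7/24+\varepsilon})$ gradients suffice. Up to logarithms, the lower bound remains true for functions that are strongly convex with Lipschitz Hessian in a Euclidean norm unknown to the method.
\end{abstract}

\section{Introduction}

Self-concordance gives Newton's method a complexity theory that does not refer to a choice of coordinates \cite{NN94,Nes18}. Rodomanov and Nesterov \cite{RN21} introduced the smaller class of strongly self-concordant functions in their study of quasi-Newton methods. This class is also affine invariant, and it contains every strongly convex function with a Lipschitz Hessian. Tsipinakis and Parpas \cite{TP25} asked what the stronger assumption is worth, and showed that it gives Newton's method a better local rate and a larger region of quadratic convergence.

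Most of the work, however, is spent on reaching that region. Let $M$ be the constant of strong self-concordance and let $\Delta\ge M^2(f(x_0)-f^*)$. The bound in \cite{TP25} for the first phase is $O(\Delta)$ damped Newton steps, as for general self-concordant functions. The path-following scheme of Dvurechensky and Nesterov \cite{DN24} takes $O(\Delta^{1/2})$ steps up to a logarithmic factor. Hanzely et al.\ \cite{Han22} proved an $O(k^{-2})$ rate for a damped Newton method, with a constant that depends on local distances to the solution. All of these methods evaluate a Hessian at every step. At the other extreme, the global bounds of Jin and Mokhtari \cite{JM25} for BFGS are at least quadratic in $\Delta$ and contain a term that depends on the initial matrix.

More is known when the method is given a Euclidean norm in which the Hessian is Lipschitz. The Monteiro--Svaiter scheme is then optimal \cite{MS13,ASS19,Car22}, and under strong convexity its restarted form reaches the quadratic region in about $\Delta^{1/7}$ steps. Reusing a Hessian over many steps goes back at least to Shamanskii \cite{Sha67}, and global bounds for it were proved by Doikov, Chayti and Jaggi \cite{DCJ23}. The closest work to ours is that of Zhang, Chen, Liu and Zhang \cite{ZCLZ26}, who give nearly matching upper and lower bounds for such lazy methods on convex functions in a fixed norm. A strongly self-concordant function comes with no such norm. Its Hessians must supply the geometry as well as the quadratic models, and this changes the complexity.

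In this paper we determine the resulting trade-off for deterministic methods that know $M$ and $\Delta$, in the worst case over all dimensions. Put
\begin{equation}\label{eq:R}
R(\Delta,K):=\Delta^{7/24}K^{-1/6}+\Delta^{1/4}.
\end{equation}
For large $\Delta$, every method with at most $K$ Hessians needs $\Omega(R(\Delta,K))$ gradients to reach the quadratic region (Theorem~\ref{thm:lower}). Conversely, $O(R(\Delta,K)\ln^3\Delta)$ gradients suffice if $K\ge C\ln^3\Delta$, and $\Delta^\varepsilon R(\Delta,K)$ suffice if $K\ge C\varepsilon^{-3}$ and $\Delta$ is large in terms of $\varepsilon$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}). In particular, a bounded number of Hessians already gives a total number of evaluations that is polynomially smaller than the number of Newton steps in \cite{TP25,DN24}.

The upper bound comes from a proximal point iteration in the local norm, whose progress we measure by $\langle\nabla f(x),x-x^*\rangle$. The lower bound comes from a function whose Hessian is a multiple of the identity on all unexplored directions, although its curvature along the way to the solution is much smaller.

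\section{Preliminaries}

We write $\|\cdot\|$ for the standard Euclidean norm. The constants $c,C$ and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ are positive and absolute. Let $f:\R^n\to\R$ be twice continuously differentiable, with positive definite Hessians, a minimizer $x^*$ and minimum value $f^*$. The local norm and the Newton decrement are
\[
\|h\|_x:=\bigl(h^T\nabla^2f(x)h\bigr)^{1/2},\qquad
\lambda(x):=\bigl(\nabla f(x)^T\nabla^2f(x)^{-1}\nabla f(x)\bigr)^{1/2}.
\]
The \emph{gap} of a function at a point is its value there minus its minimum.

\begin{definition}[\cite{RN21}]
The function $f$ is strongly self-concordant with constant $M>0$ if
\begin{equation}\label{eq:ssc}
\nabla^2f(y)-\nabla^2f(x)\preceq M\|y-x\|_z\nabla^2f(w)\qquad\text{for all }x,y,z,w\in\R^n.
\end{equation}
\end{definition}

A sufficient condition for \eqref{eq:ssc} is the following \cite{RN21}.
\begin{enumerate}
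\item[(E)] In some Euclidean norm, $f$ is $\mu$-strongly convex and has an $L$-Lipschitz Hessian, with $L\mu^{-3/2}\le M$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 3.1]{TP25}}]
Under \eqref{eq:ssc}, the Newton step $x'=x-\nabla^2f(x)^{-1}\nabla f(x)$ satisfies $\lambda(x')\le\frac12\sqrt{1+M\lambda(x)}\,M\lambda(x)^2$.
\end{theorem}

Thus Newton's method converges quadratically from any point with $M\lambda(x)\le1$. We study the cost of finding such a point.

\begin{definition}
A method is given $x_0$, $M$ and $\Delta$. A \emph{query} at $x$ returns $f(x)$ and $\nabla f(x)$. In at most $K$ queries of its choice, the method also receives $\nabla^2f(x)$. We denote by $T(\Delta,K)$ the least number of queries within which some deterministic method outputs a point with $M\lambda(x)\le1$, for every $n$ and all $f,x_0$ satisfying \eqref{eq:ssc} and $M^2(f(x_0)-f^*)\le\Delta$. We define $T_E(\Delta,K)\le T(\Delta,K)$ in the same way for the functions satisfying (E), where the norm in (E) is not given to the method.
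\end{definition}

The function $M^2f$ has constant $1$ and decrement $M\lambda$, so we may assume $M=1$. Taking $w=z$ in \eqref{eq:ssc} then shows that \emph{the Hessian of $f$ is $1$-Lipschitz on $\R^n$ in each of the norms $\|\cdot\|_z$}.

\begin{lemma}\label{lem:gap}
Let $M=1$. If $f(x)-f^*\le1/3$, then $\lambda(x)\le1$. If $\lambda(x)\le1$, then $f(x)-f^*<1$.
\end{lemma}

\begin{proof}
Let $\|u\|_x=1$. Then $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac12+\frac16$, so $f(x)-f^*\ge\lambda(x)-\frac23$. Next, \eqref{eq:ssc} gives $\|u\|_{x+tu}^2\ge1/(1+t)$ for $t\ge0$. If $\lambda(x)\le1$, two integrations yield $f(x+tu)-f(x)\ge(1+t)\ln(1+t)-2t\ge2-e$.
\end{proof}

We also need some facts about cubic regularization. The function $\frac13\|\cdot\|^3$ has a $2$-Lipschitz Hessian, and its value at $x$ exceeds its linearization at $x'$ by at least $\frac16\|x-x'\|^3$ \cite{Nes08}. Hence, if $\varphi$ is the sum of a differentiable convex function and $\frac\eta3\|\cdot-y\|^3$, its minimizer $\bar x$ satisfies
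\begin{equation}\label{eq:unif}
\varphi(x)-\varphi(\bar x)\ge\tfrac\eta6\|x-\bar x\|^3\qquad\text{for all }x.
\end{equation}
Now let $\varphi$ be any convex function with a $2$-Lipschitz Hessian. The \emph{cubic step} \cite{NP06} from $x$ goes to the minimizer $x^+$ of the model obtained by adding $\frac13\|\cdot-x\|^3$ to the second-order Taylor polynomial at $x$. This model lies between $\varphi$ and $\varphi+\frac23\|\cdot-x\|^3$. Its optimality condition and \eqref{eq:unif} give
\begin{equation}\label{eq:cubic}
\|\nabla\varphi(x^+)\|\le2\|x^+-x\|^2,\qquad\varphi(x)-\varphi(x^+)\ge\tfrac16\|x^+-x\|^3.
\end{equation}
In particular, $\|\nabla\varphi(x^+)\|\le2(6\epsilon)^{2/3}$ if the gap at $x$ is at most $\epsilon$.

Finally, we recall the case $s=2$, $\sigma=1/2$ of the acceleration theorem of Carmon et al.

\begin{theorem}[{\cite[Theorem 1]{Car22}}]\label{thm:ms}
Let $F$ be convex and differentiable, with a minimizer within distance $D$ of a given point, and let $\eta,\epsilon>0$. Suppose that a subroutine, given any $y$ that is not a minimizer, returns $x\ne y$ with
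\begin{equation}\label{eq:ms}
\bigl\|\nabla F(x)+\eta\|x-y\|(x-y)\bigr\|\le\tfrac\eta2\|x-y\|^2.
\end{equation}
Then a deterministic method finds a point with gap at most $\epsilon$ using $O(1+(\eta D^3/\epsilon)^{2/7})$ calls of the subroutine and evaluations of $\nabla F$.
\end{theorem}

\section{An upper bound for strongly self-concordant functions}

We first bound the distance to the solution in the local norm. We then show what a single Hessian can achieve in a fixed norm, and finally combine the two.

\begin{lemma}\label{lem:1d}
Let $\phi$ be convex on $[0,1]$, with $\phi'(0)=0$ and $L$-Lipschitz $\phi''$. Put $E=\phi(1)-\phi(0)$ and $G=\phi'(1)$. Then
\[
\phi''(1)\le2G+(2GL)^{1/2}\qquad\text{and}\qquad\phi''(1)\le6E+(6EL^2)^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $a=\phi''(1)$. We have $G=\int_0^1\phi''(1-t)\,dt$ and $E=\int_0^1t\phi''(1-t)\,dt$, where $\phi''(1-t)\ge\max\{a-Lt,0\}$. If $a\ge L$, this gives $G\ge a/2$ and $E\ge a/6$. If $a<L$, it gives $G\ge a^2/(2L)$ and $E\ge a^3/(6L^2)$.
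\end{proof}

From now on we write $G(x):=\langle\nabla f(x),x-x^*\rangle$. By convexity, $G(x)\ge f(x)-f^*$.

\begin{lemma}\label{lem:dist}
Let $f$ satisfy \eqref{eq:ssc} with $M=1$, and let $f(x)-f^*\le E$. Then
\[
\|x-x^*\|_x^2\le2G(x)+3G(x)^{1/2}E^{3/4}\qquad\text{and}\qquad G(x)\le2E+(2E)^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=f(x^*+t(x-x^*))$. Since $\int_0^1(1-t)\phi''(t)\,dt\le E$, some point $z$ of the segment has $\|x-x^*\|_z^2\le2E$. The Hessian is $1$-Lipschitz in $\|\cdot\|_z$, so $\phi''$ is $(2E)^{3/2}$-Lipschitz. The first claim follows from Lemma~\ref{lem:1d}, and the second from $G(x)\le\max\phi''$.
\end{proof}

The next three lemmas concern a fixed norm. This is the setting of \cite{ZCLZ26}, and we claim no priority for the rate that they give there. We prove them in full because we need a version that also works with a bounded number of Hessians. The first lemma bounds the Hessian by function values; a second-order self-bounding inequality is also used in \cite{ZCLZ26b}.

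\begin{lemma}\label{lem:interior}
Let $\varphi\ge0$ be convex with a $1$-Lipschitz Hessian. Let $V>0$, $\varphi(0)\le V$, $\varphi(y)\le V$ and $0<\epsilon\le1$. Then
\[
\nabla^2\varphi((1-\epsilon)y)\preceq\epsilon^{-2}\bigl(\nabla^2\varphi(0)+3V^{1/3}I\bigr).
\]
\end{lemma}

\begin{proof}
Let $x=(1-\epsilon)y$. By convexity, $\varphi(x\pm u)\le(1-\epsilon)\varphi(y)+\epsilon\varphi(\pm u/\epsilon)$. We add these two inequalities and apply Taylor's formula at $x$ and at $0$. Since $\varphi(x)\ge0$, this gives
\[
u^T\nabla^2\varphi(x)u-\frac{\|u\|^3}3\le2V+\frac{u^T\nabla^2\varphi(0)u}{\epsilon}+\frac{\|u\|^3}{3\epsilon^2}.
\]
It remains to let $u$ range over the sphere $\|u\|=V^{1/3}$.
\end{proof}

This bound deteriorates as $\epsilon\to0$, so it does not cover a whole level set. To get around this, we minimize an average of dilations of $\varphi$, in which each term controls the Hessian of the preceding one.

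\begin{lemma}\label{lem:one}
Let $\varphi$ be convex with a $1$-Lipschitz Hessian and a minimizer $\bar x$. Suppose we are given $q,\Lambda\ge2$, $E>0$ and a point $x$ with gap at most $E$ and $\|x-\bar x\|\le\Lambda E^{1/3}$. Then a point with gap at most $E/q$ can be computed from $\nabla^2\varphi(x)$ and $O(q^{3/2}\Lambda\ln(q\Lambda))$ gradients.
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $u\mapsto(\varphi(x+E^{1/3}u)-\varphi(\bar x))/E$, we may assume that $x=0$, $E=1$ and $\varphi(\bar x)=0$. The method below uses only derivatives, so it does not need the subtracted constant. Let $Q=\nabla^2\varphi(0)+I$. Lemma~\ref{lem:1d} on the segment from $\bar x$ to $0$, with $L=\Lambda^3$, gives
\begin{equation}\label{eq:Qdist}
\bar x^TQ\bar x\le6+6^{1/3}\Lambda^2+\Lambda^2\le5\Lambda^2.
\end{equation}
Let $s=\lceil\log_2(q\Lambda)\rceil$. Take the weights $w_i=2^{-i}$ for $1\le i<s$ and $w_s=2^{1-s}$, whose sum is $1$, and define
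\[
g(y):=\sum_{i=1}^sw_i\varphi(\theta_iy)+\frac{\|y\|^2}{4q\Lambda^2},\qquad\theta_i:=1-\frac1{2qi}.
\]
Then $g$ is convex and nonnegative, and $g(0)\le1$. Convexity of $\varphi$ gives $g(\bar x)\le3/(4q)$ and $\varphi(\sum_iw_i\theta_iy)\le g(y)$. It is therefore enough to find $y$ with $g(y)\le g(\bar x)+1/(4q)$.

Let $S=\{y:g(y)\le3\}$ and $y\in S$. For $i<s$ we have $\varphi(\theta_{i+1}y)\le6\cdot2^i$ and $1-\theta_i/\theta_{i+1}\ge1/(2qi(i+1))$. Lemma~\ref{lem:interior} gives $\nabla^2\varphi(\theta_iy)\preceq Cq^2i^42^{i/3}Q$. For the last term, $\|y\|\le\sqrt{12q}\,\Lambda$ and the Lipschitz condition give $w_s\nabla^2\varphi(\theta_sy)\preceq5Q$. Since $\sum_ii^42^{-2i/3}<\infty$, we obtain $\nabla^2g\preceq C_1q^2Q$ on $S$, with $C_1$ absolute.

For the rest of the proof, norms $|\cdot|$ and gradients refer to the inner product defined by $C_1q^2Q$, so that $\nabla^2g\preceq I$ on $S$. Let $y\in S$ and $\hat y=y-\nabla g(y)$. The derivative of $t\mapsto g(y-t\nabla g(y))$ is at most $-(1-t)|\nabla g(y)|^2$ while this ray remains in $S$. Hence the segment $[y,\hat y]$ lies in $S$ and $g(\hat y)\le g(y)-\frac12|\nabla g(y)|^2$. With nonnegativity and convexity, this gives
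\begin{equation}\label{eq:three}
|\nabla g(y)|^2\le2g(y),\qquad g(\hat y)+\tfrac12|\hat y-u|^2\le g(u)+\tfrac12|y-u|^2\quad\text{for all }u.
\end{equation}
We run Nesterov's accelerated gradient method, in the form of \cite{BT09}, from $z_{-1}=z_0=0$ and $t_0=0$:
\[
t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y_k=z_k+\frac{t_k-1}{t_{k+1}}(z_k-z_{k-1}),\qquad z_{k+1}=\hat y_k.
\]
We claim that $2g(z_k)+|z_k-z_{k-1}|^2\le2$ and $y_k\in S$ for all $k$. The inequality holds for $k=0$. Suppose it holds for $k$. As long as a point $z_k+u$ moving from $z_k$ to $y_k$ stays in $S$, we have
\[
g(z_k+u)\le g(z_k)+|\nabla g(z_k)|\,|u|+\tfrac12|u|^2\le2g(z_k)+|u|^2\le2.
\]
So this point never reaches the boundary of $S$, and $y_k\in S$. Now \eqref{eq:three} with $y=y_k$ and $u=z_k$ gives the inequality for $k+1$, which proves the claim.

We may thus apply \eqref{eq:three} with $y=y_k$ and $u=(1-1/t_{k+1})z_k+\bar x/t_{k+1}$. Multiplying by $t_{k+1}^2$ and using convexity shows that
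\[
t_k^2\bigl(g(z_k)-g(\bar x)\bigr)+\tfrac12|t_kz_k-(t_k-1)z_{k-1}-\bar x|^2
\]
does not increase with $k$. Since $t_k\ge k/2$, \eqref{eq:Qdist} yields $g(z_k)-g(\bar x)\le10C_1q^2\Lambda^2/k^2$. Hence $O(q^{3/2}\Lambda)$ iterations suffice, and each uses $s$ gradients of $\varphi$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $F$ be convex with a $1$-Lipschitz Hessian, and let $0<\eta\le1/2$ and $q\ge2$. The subroutine of Theorem~\ref{thm:ms} can be implemented in $O(1+\log_q(1/\eta))$ rounds, each using one Hessian and $O(q^{3/2}\eta^{-1/3}\ln(q/\eta))$ gradients.
\end{lemma}

\begin{proof}
The function $\varphi=F+\frac\eta3\|\cdot-y\|^3$ has a $2$-Lipschitz Hessian. Let $\bar x$ be its minimizer. We take a cubic step from $y$, and put $r=\|y^+-y\|>0$ and $d=\|y^+-\bar x\|$.

By \eqref{eq:unif} and \eqref{eq:cubic}, the gap at $y^+$ lies between $\eta d^3/6$ and $2r^2d$. It is therefore at most $7r^3\eta^{-1/2}$. Next, the cubic model at $y$ is at least $\varphi(\bar x)$ at $y^+$, and at most $\varphi(\bar x)+\frac23\|\bar x-y\|^3$ at $\bar x$. Applying \eqref{eq:unif} to this model gives $d^3\le4\|\bar x-y\|^3$, and so $\|\bar x-y\|\ge r/3$.

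By \eqref{eq:unif}, Lemma~\ref{lem:one} applies to $\varphi/2$ at every point, with $\Lambda=(12/\eta)^{1/3}$. Starting from $y^+$, we use it $O(1+\log_q(1/\eta))$ times to bring the gap of $\varphi$ below $\frac16\eta^{3/2}(r/12)^3$. One more cubic step gives a point $x$ with
\[
\|\nabla\varphi(x)\|\le\eta r^2/72\qquad\text{and}\qquad\|x-\bar x\|\le r/12,
\]
by \eqref{eq:cubic} and \eqref{eq:unif}. Then $\|x-y\|\ge r/4$, and \eqref{eq:ms} follows.
\end{proof}

We now return to $f$. The outer loop of our method is a variable metric proximal point iteration \cite{BGLS95}, with the Hessian as the metric.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for all $\Delta\ge q\ge2$ and $K\ge C(\log_q\Delta)^3$,
\[
T(\Delta,K)=O\bigl(q^3\,R(\Delta,K)\ln^3\Delta\bigr).
\]
\end{theorem}

\begin{proof}
Let $M=1$ and $\ell=\log_q\Delta\ge1$. For $j\ge0$ define
\[
\Gamma_j=5\Delta^{3/2}q^{-j},\qquad E_j=\min\{\Delta,\Gamma_j\},\qquad D_j^2=8\Gamma_j^{1/2}E_j^{3/4},\qquad\mu_j=\Gamma_{j+1}/D_j^2.
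\]
We construct points $x_j$ such that
\begin{equation}\label{eq:inv}
G(x_j)\le\Gamma_j\qquad\text{and}\qquad f(x_j)\le f(x_0).
\end{equation}
These inequalities imply $f(x_j)-f^*\le E_j$, and they hold for $j=0$ by Lemma~\ref{lem:dist}. We stop when $\Gamma_j\le1/3$. This takes $O(\ell)$ steps, and then $\lambda(x_j)\le1$ by Lemma~\ref{lem:gap}.

\emph{One step.} Suppose that \eqref{eq:inv} holds and $\Gamma_j>1/3$. We evaluate $\nabla^2f(x_j)$ and choose coordinates in which it is the identity. In these coordinates $f$ has a $1$-Lipschitz Hessian. Since $\Gamma_j\le5E_j^{3/2}$, Lemma~\ref{lem:dist} gives $\|x_j-x^*\|\le D_j$. Let $F_j=f+\frac{\mu_j}2\|\cdot-x_j\|^2$, and let $x_{j+1}$ be any point with
\begin{equation}\label{eq:prox}
F_j(x_{j+1})\le F_j(x_j)\qquad\text{and}\qquad\|\nabla F_j(x_{j+1})\|\le\mu_jD_j.
\end{equation}
Then $f(x_{j+1})\le f(x_j)$. With $d=\|x_{j+1}-x^*\|$, we also have
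\begin{align*}
G(x_{j+1})&=\langle\nabla F_j(x_{j+1})+\mu_j(x_j-x^*),\,x_{j+1}-x^*\rangle-\mu_jd^2\\
&\le\mu_j(2D_jd-d^2)\le\mu_jD_j^2=\Gamma_{j+1}.
\end{align*}
So \eqref{eq:inv} holds for $j+1$.

\emph{Cost of one step.} To achieve \eqref{eq:prox}, we find a point where the gap of $F_j$ is at most $\epsilon_j=\frac16(\mu_jD_j/2)^{3/2}$. We then take a cubic step from this point or from $x_j$, whichever has the smaller value of $F_j$, and apply \eqref{eq:cubic}.

The gap of $F_j$ at $x_j$ is at most $E_j$. Also $\mu_jD_j=\Gamma_j/(qD_j)=\Omega(\Delta^{-7/4})$, so $E_j/\epsilon_j=O(\Delta^4)$. It thus suffices to divide the bound on the gap by $q$ a total of $O(\ell)$ times. A point with gap at most $E$ is within distance $(2E/\mu_j)^{1/2}$ of the minimizer of $F_j$. By Theorem~\ref{thm:ms}, passing from $E$ to $E/q$ takes $O(1+(\eta q)^{2/7}(E/\mu_j^3)^{1/7})$ calls of the subroutine. Summing a geometric series, step $j$ takes $O(\ell+(\eta q)^{2/7}(E_j/\mu_j^3)^{1/7})$ calls.

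\emph{Total cost.} We have
\[
\frac{E_j}{\mu_j^3}=512q^3\frac{E_j^{13/4}}{\Gamma_j^{3/2}}
=512q^3\Delta^{7/4}\min\Bigl\{\Bigl(\frac\Delta{\Gamma_j}\Bigr)^{3/2},\Bigl(\frac{\Gamma_j}\Delta\Bigr)^{7/4}\Bigr\}.
\]
These numbers decay geometrically on both sides of $\Gamma_j=\Delta$. The total number of calls is therefore $O(\ell^2+q^{5/7}\eta^{2/7}\Delta^{1/4})$. We choose
\[
k=\min\bigl\{K/(C\ell),\,\Delta^{1/4}\bigr\},\qquad\eta=q^{-5/2}k^{7/2}\Delta^{-7/8}.
\]
Then $k\ge1$, $\ell^2=O(k)$ and $\Delta^{-4}\le\eta\le1/2$. So there are $O(k)$ calls, and by Lemma~\ref{lem:sub} the method uses $O(k\ell)$ Hessians. The hidden constants do not depend on $C$, so this is at most $K$ when $C$ is large enough. The number of queries is
\[
O\bigl(k\ell q^{3/2}\eta^{-1/3}\ln\Delta\bigr)=O\bigl(q^{7/3}\Delta^{7/24}k^{-1/6}\,\ell\ln\Delta\bigr).
\]
Finally, $\Delta^{7/24}k^{-1/6}\le(C\ell)^{1/6}R(\Delta,K)$ and $\ell=O(\ln\Delta)$.
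\end{proof}

\section{A lower bound for strongly self-concordant functions}

As in the classical lower bounds \cite{NY83,Nes18,ASS19}, we use a chain of coupled variables in a hidden orthonormal basis; see \cite{ZCLZ26} for lazy Hessians in a fixed norm. Our chain is divided into blocks, so that a gradient reveals one new variable and a Hessian reveals at most a block. The main difficulty is to satisfy \eqref{eq:ssc}. For this we add a term with curvature of order one at the origin, and let its curvature decay so that it does not enlarge the order of the initial gap.

Let $m\ge1$ be an integer, let $J$ be a power of two, and put
\[
N=Jm,\qquad\kappa=Nm^{1/7},\qquad W=Nm^{2/7},\qquad\beta=m^{3/14}.
\]
These parameters satisfy
\begin{equation}\label{eq:par}
\beta^2\le N\le W,\qquad\beta W=N\sqrt m,\qquad WN\kappa=\beta(N\kappa)^{3/2}=\kappa^3.
\end{equation}
For $v\in\R^N$ set $v_{N+1}=0$. For $1\le j\le J$, block $j$ consists of the indices $(j-1)m+1,\dots,jm+1$, so consecutive blocks share an end. With sums over $(j-1)m<i\le jm$, define the Euclidean seminorms
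\[
a_j(v)^2=\sum_i\frac{v_i^2+v_{i+1}^2}2,\qquad b_j(v)^2=\sum_i(v_i-v_{i+1})^2,\qquad c_j(v)^2=b_j(v)^2+\frac{a_j(v)^2}{N^2}.
\]
Our function is
\begin{equation}\label{eq:F}
F(v):=\sum_{j=1}^J\Bigl[\tfrac13c_j(v)^3+\Psi(a_j(v))\Bigr]-\frac{9\kappa^2}{\sqrt m}\,v_1,
\end{equation}
where
\[
\Psi(t):=W\bigl[(W^2+t^2)^{1/2}-W\bigr]+\beta\bigl[(W^2+t^2)^{3/4}-W^{3/2}\bigr].
\]
Note that $0\le\Psi(t)\le Wt+\beta t^{3/2}$ for $t\ge0$.

For $p\in\{1,3/2\}$, consider $u\mapsto(1+\|u\|^2)^{p/2}$. Direct differentiation shows that its third derivative has norm at most $p(2-p)(7-p)\le6$. At $\|u\|=t$, the least eigenvalue of its Hessian is $p(1+t^2)^{p/2-2}(1+(p-1)t^2)$. After rescaling, and using $\beta^2\le W$, we find that the Hessian of $u\mapsto\Psi(\|u\|)$ is $(12/W)$-Lipschitz. It is at least $\frac13I$ for $\|u\|\le W$, and at least $\frac12\beta\|u\|^{-1/2}I$ for $\|u\|>W$. At the origin it equals $\omega I$, where $\omega:=\Psi''(0)>0$.

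Given $z,h\in\R^N$, let $H_j$ be the second derivative of the $j$th bracket in \eqref{eq:F} at $z$ in the direction $h$, and let $H=\sum_jH_j=h^T\nabla^2F(z)h$. Both terms in the bracket are convex, so
\begin{equation}\label{eq:Hj}
c_j(z)c_j(h)^2\le H_j,\qquad
a_j(h)^2\le\begin{cases}3H_j&\text{if }a_j(z)\le W,\\2\beta^{-1}a_j(z)^{1/2}H_j&\text{if }a_j(z)>W.\end{cases}
\end{equation}
The last bound is weak when $a_j(z)$ is large. The following lemma compensates for this by using the coupling between the blocks.

\begin{lemma}\label{lem:chain}
Let $\tau\ge0$ and $\pi_j=\max\{a_j(z)-\tau,0\}\,a_j(h)^2$. Then, for $1\le j\le k\le J$,
\[
|\pi_j-\pi_k|\le14mN^2(H_j+\dots+H_k)\qquad\text{and}\qquad\pi_j\le14mN^2H.
\]
\end{lemma}

\begin{proof}
Let $i$ be either end of block $j$. For any $v$, the entries in this block differ from $v_i$ by at most $\sqrt m\,b_j(v)$. Their weights in $a_j(v)^2$ add up to $m$, so the triangle inequality gives
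\[
\bigl|\sqrt m\,|v_i|-a_j(v)\bigr|\le mb_j(v)\le mc_j(v).
\]
Put $Z_i=\sqrt m\,|z_i|$ and $Y_i=\sqrt m\,|h_i|$. Since $a_j\le Nc_j$ and $m\le N$, we have $Y_i\le2Nc_j(h)$. Hence
\begin{align*}
\bigl|\max\{Z_i-\tau,0\}Y_i^2-\pi_j\bigr|
&\le|Z_i-a_j(z)|\,Y_i^2+a_j(z)\,|Y_i-a_j(h)|\,(Y_i+a_j(h))\\
&\le7mN^2c_j(z)c_j(h)^2\le7mN^2H_j.
\end{align*}
Summing over the shared ends of consecutive blocks proves the first claim. Continuing to $i=N+1$, where $Y_i=0$, proves the second.
\end{proof}

\begin{lemma}\label{lem:ssc}
The function $F$ is strongly self-concordant with constant $852$.
\end{lemma}

\begin{proof}
Define a norm $\nu$ by $\nu(h)^3=\sum_j\bigl(c_j(h)^3+a_j(h)^3/W\bigr)$. The Lipschitz bounds for the two terms in each bracket, together with H\"older's inequality, give
\begin{equation}\label{eq:lip}
\bigl|h^T(\nabla^2F(y)-\nabla^2F(x))h\bigr|\le12\,\nu(y-x)\,\nu(h)^2.
\end{equation}
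Since $12\cdot71=852$, it suffices to prove $\nu(h)^3\le71H^{3/2}$ for all $z$ and $h$. This also shows that the Hessians are positive definite.

We always have $c_j(h)^2\le5a_j(h)^2$, and $a_j(z)>W$ implies $c_j(z)\ge W/N\ge1$. So both cases of \eqref{eq:Hj} give
\begin{equation}\label{eq:cj}
c_j(h)^2\le15H_j,
\end{equation}
whence $\sum_jc_j(h)^3\le(15H)^{3/2}$. The blocks with $a_j(z)\le W$ contribute at most $(3H)^{3/2}$ to $\sum_ja_j(h)^3/W$. For any other block, Lemma~\ref{lem:chain} with $\tau=0$, \eqref{eq:Hj} and \eqref{eq:par} give
\[
a_j(h)^3=\pi_j^{1/2}\,\frac{a_j(h)^2}{a_j(z)^{1/2}}\le\sqrt{14mH}\,N\,\frac{2H_j}\beta=2\sqrt{14H}\,WH_j.
\]
Summing over $j$ finishes the proof, as $15^{3/2}+3^{3/2}+2\sqrt{14}<71$.
\end{proof}

The norm $\nu$ is not Euclidean, but it can be replaced by one at a logarithmic cost.

\begin{lemma}\label{lem:euclid}
The function $F$ satisfies \textup{(E)} with $M=O(\ln^3(2J))$.
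\end{lemma}

\begin{proof}
We regard $h$ as a vector of $\R^{(m+1)J}$ by listing the entries of each block separately. On this space let $|h|_p=(\sum_ja_j(h)^p)^{1/p}$. For $s=1,2,4,\dots,J$, divide the blocks into groups of $s$ consecutive blocks, and let $P_s$ be the $|\cdot|_2$-orthogonal projection onto the vectors that are constant on each group. For $s=2J$, let all blocks form one group and put $P_s=0$. Define the positive definite quadratic form
\[
B(h)=\sum_jc_j(h)^2+\sum_s\frac{|h-P_sh|_2^2}{\sigma_s},\qquad\sigma_s=(sW^2)^{1/3}\ge1.
\]
We show that $\nu(h)^2\le C\ln(2J)B(h)$ and $B(h)\le C\ln(2J)H$. By \eqref{eq:lip}, condition (E) then holds in the norm $B^{1/2}$, with $L=O(\ln^{3/2}(2J))$ and $1/\mu=O(\ln(2J))$.

For the first inequality, write $h=(h-P_1h)+\sum_{s\le J}P_s(h-P_{2s}h)$. We have $|\cdot|_3\le|\cdot|_2$ everywhere, and $|\cdot|_3\le s^{-1/6}|\cdot|_2$ on the range of $P_s$. Thus $W^{-1/3}|h|_3\le2\sum_s\sigma_s^{-1/2}|h-P_sh|_2$, and the Cauchy--Schwarz inequality gives the claim.

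For the second, by \eqref{eq:cj} it is enough to show that $|h-P_sh|_2^2\le17\sigma_sH$ for each $s$. Put $\tau=\beta^2\sigma_s^2$, so that $smN^2/\tau=\sigma_s$ by \eqref{eq:par}. Fix a group, and let $H'$ be the sum of the $H_j$ over it.

Suppose first that $s\le J$ and that $a_j(z)>\tau$ throughout the group. Then $c_j(z)\ge\tau/N$ there, so $\sum b_j(h)^2\le NH'/\tau$ over the group. The entries of $h$ in the group have total weight $sm$, and they differ from their weighted mean by at most $(smNH'/\tau)^{1/2}$. The group therefore contributes at most $(sm)^2NH'/\tau\le\sigma_sH'$ to $|h-P_sh|_2^2$.

Otherwise, either some $\pi_k$ in the group vanishes or the group is the whole chain. In both cases Lemma~\ref{lem:chain} gives $\pi_j\le14mN^2H'$ on the group. The sum of $a_j(h)^2$ over its blocks with $a_j(z)\ge2\tau$ is then at most $14smN^2H'/\tau=14\sigma_sH'$. Its other blocks have $a_j(h)^2\le3\sigma_sH_j$ by \eqref{eq:Hj}. Subtracting a mean does not increase the norm, so the group contributes at most $17\sigma_sH'$. Summing over the groups completes the proof.
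\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c$ and $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and $K\ge1$,
\[
T(\Delta,K)\ge c\,R(\Delta,K)\qquad\text{and}\qquad T_E(\Delta,K)\ge c\,\frac{R(\Delta,K)}{\ln^2\Delta}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $\bar M=852$ for the first bound. For the second, let $\bar M=C\ln^3\Delta\ge1$, with $C$ so large that Lemma~\ref{lem:euclid} gives (E) with constant $\bar M$ whenever $2J\le\Delta$. Put $\Delta'=\Delta/(18\bar M^2)$, and take $\Delta_0$ so large that $\Delta'\ge8^4$.

If $16K\le\Delta'^{1/4}$, let $J$ be the power of two in $[8K,16K)$ and let $m=\lfloor(\Delta'/J^4)^{7/24}\rfloor$. Otherwise, let $J$ be the largest power of two not exceeding $\Delta'^{1/4}$ and let $m=1$. In both cases $J\ge8$ and
\begin{equation}\label{eq:choice}
J\kappa^3=J^4m^{24/7}\le\Delta',\qquad(m-1)K\le N/8,\qquad N=\Omega(R(\Delta',K)).
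\end{equation}
Since $R(\Delta',K)\ge(18\bar M^2)^{-7/24}R(\Delta,K)$, it suffices to show that every method with at most $N/8$ queries fails.

\emph{Values of $F$.} Since $v_1\le\sqrt m\sum_jb_j(v)$, we have
\[
F(v)\ge\sum_j\bigl(\tfrac13b_j(v)^3-9\kappa^2b_j(v)\bigr).
\]
Each term is at least $-18\kappa^3$, and it is zero if $v$ vanishes on block $j$. Hence $F(0)-\min F\le18J\kappa^3$, and $F(v)\ge-\frac92J\kappa^3$ whenever $v$ is supported on the first $N/4$ coordinates. On the other hand, the vector with entries $(N+1-i)\kappa/\sqrt m$ has $b_j=\kappa$ and $a_j\le N\kappa$. By \eqref{eq:par}, each bracket in \eqref{eq:F} is at most $3\kappa^3$ there, while the linear term equals $-9J\kappa^3$. So $\min F\le-6J\kappa^3$, and
\begin{equation}\label{eq:far}
F(v)-\min F\ge\tfrac32J\kappa^3>1\qquad\text{if }v_i=0\text{ for all }i>N/4.
\end{equation}

\emph{Hiding the basis.} Let $n=2N$, $x_0=0$ and $\tilde F(v)=F(v)-\frac\omega2\|v\|^2$. For a matrix $U\in\R^{n\times N}$ with orthonormal columns, define
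\[
f_U(x):=\bar M^2\Bigl(\tilde F(U^Tx)+\frac\omega2\|x\|^2\Bigr).
\]
This is the direct sum of $\bar M^2F$ on the range of $U$ and a positive definite quadratic on its orthogonal complement. It therefore satisfies \eqref{eq:ssc}, respectively (E), with $M=1$. By \eqref{eq:choice}, its gap at $x_0$ is at most $\Delta$.

Suppose that $v$ is supported on the first $p\ge0$ coordinates. The forms $a_j^2$ and $c_j^2$ are tridiagonal, so $\nabla\tilde F(v)$ is supported on the first $p+1$ coordinates. An index $i>p+m$ belongs only to blocks on which $v$ vanishes. The Hessian of the bracket of such a block is the diagonal form $\omega a_j^2$, and the weights of $i$ in these forms add up to $1$. Consequently $\nabla^2\tilde F(v)$ vanishes outside its first $p+m$ rows and columns.

We choose the columns of $U$ while the method runs. When it makes a query, we fix one new column, or $m$ new columns if it asks for the Hessian. Each new column is a unit vector orthogonal to the earlier columns and to all points queried so far, including the current one. When the method stops, we choose the remaining columns in the same way, orthogonal also to its output. The dimension $2N$ leaves room for all these choices.

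If $p$ columns were fixed before a query at $x$, then $U^Tx$ is supported on the first $p$ coordinates. By the preceding support properties, the answer depends only on the columns fixed at the time it is given. All answers are therefore consistent with the final function $f_U$. At most $N/8+(m-1)K\le N/4$ columns are fixed during the run, so \eqref{eq:far} applies to $U^Tx$ for the output $x$. By Lemma~\ref{lem:gap}, the output has $\lambda(x)>1$.
\end{proof}

We can now compare the two bounds.

\begin{corollary}\label{cor:main}
There is a constant $C$ such that the following hold for $\Delta\ge\Delta_0$.
\begin{enumerate}
\item If $K\ge C\ln^3\Delta$, then $cR(\Delta,K)\le T(\Delta,K)\le CR(\Delta,K)\ln^3\Delta$.
\item If $0<\varepsilon\le1$, $K\ge C\varepsilon^{-3}$ and $\Delta$ is large enough in terms of $\varepsilon$, then $cR(\Delta,K)\le T(\Delta,K)\le\Delta^\varepsilon R(\Delta,K)$.
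\item If a Hessian costs as much as $\chi\ge1$ queries, then the optimal total cost $\min_{K\ge1}\{T(\Delta,K)+\chi K\}$ is of order $\chi+\chi^{1/7}\Delta^{1/4}$, up to a factor $O(\ln^3\Delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two statements follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $q=2$ and $q=\Delta^{\varepsilon/4}$ respectively. In the third, the lower bound follows from $K\ge1$ and
\[
\Delta^{7/24}K^{-1/6}+\chi K\ge(\Delta^{7/24}K^{-1/6})^{6/7}(\chi K)^{1/7}=\chi^{1/7}\Delta^{1/4}.
\]
For the upper bound, use the first statement with $K=\lceil C\ln^3\Delta+\chi^{-6/7}\Delta^{1/4}\rceil$.
\end{proof}

Up to logarithms, the number of gradients thus falls as $K^{-1/6}$ from $\Delta^{7/24}$ until $K$ reaches $\Delta^{1/4}$, and further Hessians do not help. The second bound in Theorem~\ref{thm:lower} also has a consequence for the classical setting. Suppose that a deterministic method is affine invariant, meaning that its iterates transform with any affine change of variables. We can then change variables so that the norm in (E) becomes the standard one. The bound therefore holds for such a method on ordinary strongly convex functions with Lipschitz Hessian. This covers, for instance, damped Newton methods that reuse Hessians and BFGS restarted from exact Hessians, as long as their step size and restart rules are deterministic and affine invariant.

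\section{Conclusions}

We determined, up to logarithmic factors, how many gradients a deterministic method needs in high dimension to reach the quadratic region of a strongly self-concordant function, for every budget of at least $C\ln^3\Delta$ Hessians. For a fixed budget $K$, our bounds show that the optimal exponent of $\Delta$ tends to $7/24$ as $K$ grows, but they do not identify it for each $K$. Randomized methods and the exact logarithmic factors are not treated here.

\end{document}
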